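\documentclass[12pt]{article}

\usepackage[english]{babel}
\usepackage{amsmath,amsfonts,amsthm}

\theoremstyle{plain}
\newtheorem{df}{Definition}
\newtheorem{tw}[df]{Theorem}
\newtheorem{lem}[df]{Lemma}
\newtheorem{sps}[df]{Observation}

\newcommand{\Z}{\mathbb{Z}}
\newcommand{\Al}{\mathcal{A}}
\newcommand{\Co}{\mathcal{C}}
\newcommand{\D}{\mathcal{D}}

\begin{document}

\title{Positive entropy of simple lattice models\\ using a one-node recursion}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Duda proved that a model on $\Z^m$ with a finite alphabet and translation invariant constraints of finite range has an entropy, and that it is positive, if the model is \emph{simple}: it has at least two elements and satisfies a filling condition. We give a short self-contained proof, which applies the filling condition only around a single node. Deleting a bounded neighborhood of one node at least halves the number of patterns, and this gives positivity. Doubling the side of a cube does not increase the entropy per node, and this gives the limit. A separate estimate shows that, for the same models, the limit is common to all F{\o}lner sequences and is approached by block codes.
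\end{abstract}

\section{Introduction}

Write 0 or 1 in each node of a finite set $A\subset\Z^2$, never putting 1 in two adjacent nodes. This is the Hard Square model. Let $N(A)$ be the number of ways to do it. Choose any $z\in A$ and delete it together with its four neighbors, leaving a set $A'$. Every valuation of $A'$ extends to $A$ in at least two ways: put 0 in the deleted neighbors and either symbol in $z$. So $N(A)\geq 2N(A')$. We lost at most five nodes, so by induction $A$ stores at least $1/5$ bit/node, whatever its shape.\\

The goal of this paper is to show that the same recursion proves Duda's theorem on the existence of positive entropy \cite[Section 4.2, Theorem 10]{duda}. That theorem concerns translation invariant models of finite range which are \emph{simple}. Informally, they have more than one element, and a valuation of a connected region can be joined to any surroundings across a layer of fixed width.\\

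\textbf{Earlier proofs.} The proof in \cite{duda} builds a periodic valuation of the space, freezes it on a hierarchy of walls, and compares three sequences of entropies. Symbolic dynamics offers a shorter route, in three stages:
\begin{enumerate}
\item Check that a simple model is \emph{strongly irreducible}: patterns on any two sufficiently distant sets, connected or not, can be combined.
\item Choose many well separated nodes, estimate their number, and prescribe their symbols simultaneously. Ceccherini-Silberstein and Coornaert \cite[Proposition 4.5]{cc1} do this with tilings. The shortest version I know uses a maximal separated subset, as in Li \cite{li} and in \cite{cc2}.
\item Obtain the limit from a multidimensional form of Fekete's lemma \cite{cap}. The limit exists for arbitrary stationary constraints \cite{js}.
\end{enumerate}
The proof below omits the first stage. It replaces the second by a single recursion, in which only one node is prescribed, and the third by monotonicity of one sequence. It quotes no theorem beyond the convergence of bounded monotone sequences.

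The gain is one of economy, and the underlying ideas have clear sources. Unrolled, the recursion is a greedy choice of the separated set of \cite{li,cc2}, and it gives a bound of the same form. Rosenfeld \cite{ros} also bounds pattern counts by induction over all finite sets, under a different hypothesis. Cubes of side $2^i$ are a classical tool for thermodynamic limits \cite[Chapter 3]{fv}.\\

The \textbf{second section} contains the definitions and the whole proof.

The \textbf{third section} is a supplement, not used in that proof. It shows that our $H$ is also the limit along the cubes of \cite{duda}, and that it can be approached by encoding in blocks.

\section{Information capacity of simple models}

\subsection{Basic definitions}

We use the setting of \cite{duda}. A \emph{pattern} is a function $c$ from a subset $\D(c)$ of the space to the alphabet, and $\lg$ is the logarithm to base 2.

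\begin{df}
A \emph{model} consists of the space $X=\Z^m$, a finite alphabet $\Al$, and a set $\Co$ of forbidden patterns, called \emph{constraints}. The \emph{valuations} of $A\subset X$ are
$$V(A):=\{v:A\to\Al\ :\ v|_{\D(c)}\neq c\ \text{ for all } c\in\Co \text{ with } \D(c)\subset A\}.$$
Members of $V(X)$ are called \emph{elements}. For finite $A$ put
$$N(A):=\#V(A),\qquad P(A):=\#\{f|_A:\ f\in V(X)\}.$$
\end{df}

A restriction of a valuation is a valuation, so $P(A)\leq N(A)\leq(\#\Al)^{\#A}$.

\begin{df}
The \emph{neighborhood} $U_x$ of a node $x$ is the union of $\{x\}$ and all sets $\D(c)$, $c\in\Co$, containing $x$. The \emph{thickening}, \emph{interior} and \emph{boundary} of $A\subset X$ are
$$A^+:=\bigcup_{x\in A}U_x,\qquad A^-:=\{x\in A:\ U_x\subset A\},\qquad \partial A:=A\setminus A^-.$$
Repeated thickenings are $A^0:=A$ and $A^{j+1}:=(A^j)^+$. A set is \emph{connected} if any two of its nodes are joined inside it by a path of unit steps.
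\end{df}

\textbf{From now on the model is assumed to be:}
\begin{itemize}
\item \emph{translation invariant}: translates of constraints are constraints;
\item of \emph{finite range}: $U_x\subset x+[-L,L]^m$ for some integer $L\geq0$ and all $x$;
\item \emph{simple}, in the following sense.
\end{itemize}

\begin{df}
A model is \emph{simple} if $\#V(X)>1$ and there are integers $R>r\geq0$ with this property: for every connected $B\subset X$, any $u\in V(B^r)$ and $v\in V(\partial(B^R))$ have a common extension in $V(B^R)$.
\end{df}

This is condition (\#) of \cite{duda}, where $r,R$ are called $n,N$. The Hard Square model satisfies it with $r=0$, $R=2$, by filling the gap with zeros.

\subsection{Existence of positive entropy}

Simplicity lets us overwrite a part of an element without disturbing distant nodes.

\begin{lem}\label{paste}
Let $B$ be connected, $u\in V(B^r)$ and $f\in V(X)$. Then some element $g$ equals $u$ on $B^r$ and equals $f$ outside $B^R$.
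\end{lem}

\begin{proof}
Put $K=B^R$ and take $w\in V(K)$ extending $u$ and $f|_{\partial K}$. Let $g=w$ on $K$ and $g=f$ elsewhere. Consider a constraint $c$. If $\D(c)$ meets $K^-$, then $\D(c)\subset K$, so $g=w$ on $\D(c)$. Otherwise $g=f$ on $\D(c)$. In both cases $g|_{\D(c)}\neq c$.
\end{proof}

Let $q$ be the number of symbols that occur in elements. Since there are two different elements, $q\geq2$. Let $\kappa:=\#\{0\}^R$, which is finite because the range is finite.

\begin{tw}\label{main}
For a simple, translation invariant model of finite range, the cubes $A_i:=\{-2^i,\dots,2^i-1\}^m$, which increase to $X$, give a limit
$$H:=\lim_{i\to\infty}\frac{\lg N(A_i)}{\#A_i},\qquad\text{and}\qquad 0<\frac{\lg q}{\kappa}\leq H\leq\lg\#\Al .$$
\end{tw}

\begin{proof}
Let $A$ be finite and $z\in A$. By translation invariance, each of the $q$ symbols occurs at $z$ in some element $e$. Lemma \ref{paste}, with $B=\{z\}$ and $u=e|_{B^r}$, puts this symbol at $z$ in any given element and changes nothing outside $\{z\}^R$. Hence
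\begin{equation}\label{rec}
P(A)\ \geq\ q\cdot P\big(A\setminus\{z\}^R\big).
\end{equation}
We have deleted at least one and at most $\kappa$ nodes, and $P(\emptyset)=1$. So induction on $\#A$ gives
\begin{equation}\label{low}
N(A)\ \geq\ P(A)\ \geq\ q\cdot q^{(\#A-\kappa)/\kappa}\ =\ q^{\#A/\kappa}.
\end{equation}

The cube $A_{i+1}$ is a disjoint union of $2^m$ translates of $A_i$, and a valuation is determined by its restrictions to them. Thus $N(A_{i+1})\leq N(A_i)^{2^m}$, which says that $\lg N(A_i)/\#A_i$ is nonincreasing. By (\ref{low}) and the trivial upper bound, it stays between $(\lg q)/\kappa$ and $\lg\#\Al$. So it converges to a number in this interval.
\end{proof}

\begin{center}\textbf{Remarks}\end{center}
\begin{enumerate}
\item The theorem in \cite{duda} asserts that \emph{some} increasing sequence of finite sets with union $X$ gives a limit in $(0,\lg\#\Al]$. Theorem \ref{main} proves this under the same hypotheses, with an explicit sequence and an explicit lower bound.
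\item That assertion already follows from (\ref{low}). The bound holds for every finite set, so any such sequence has a suitable subsequence. The last paragraph of the proof only serves to name one.
\item The filling condition was used only for sets $B$ with one node.
\end{enumerate}

\section{Approaching capacity}

To call $H$ the capacity, we should know that it does not depend on our choice of cubes and that it can be approached by an encoding. Both facts come from one estimate, which uses Lemma \ref{paste} for larger $B$.

The method is the familiar one of blocks separated by corridors. It appears in \cite{duda}, and in Hochman and Meyerovitch's proof that strongly irreducible models have computable entropy \cite[Section 3]{hm}. It is also known that $N$ and $P$ have the same growth rate on cubes even without simplicity \cite{fri,hm}.

\begin{df}
Nonempty finite sets $F_i\subset X$ form a \emph{F{\o}lner sequence} if, for every $s$, the proportion of nodes $x\in F_i$ with $x+[-s,s]^m\not\subset F_i$ tends to $0$.
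\end{df}

Any cubes with sides tending to infinity form such a sequence. This includes our $A_i$ and the cubes used in \cite{duda}.

For $k\geq1$ let $B_k:=\{0,\dots,k-1\}^m$ and $s:=k+2RL$, and put
$$a_k:=N(B_k^r),\qquad h_k:=\frac{\lg a_k}{s^m},\qquad \varepsilon_k:=\Big(1-\frac{k^m}{s^m}\Big)\lg\#\Al .$$
Note that $\varepsilon_k\to0$ as $k\to\infty$.

\begin{sps}\label{cap}
For a simple, translation invariant model of finite range, $h_k\leq H\leq h_k+\varepsilon_k$ for all $k$, and every F{\o}lner sequence satisfies
$$\lim_{i\to\infty}\frac{\lg N(F_i)}{\#F_i}=\lim_{i\to\infty}\frac{\lg P(F_i)}{\#F_i}=H.$$
\end{sps}

\begin{proof}
Fix $k$ and partition $X$ into the \emph{tiles} $y+\{-RL,\dots,k+RL-1\}^m$, $y\in s\Z^m$. Such a tile contains $y+B_k^R$. Call $y+B_k^r$ its \emph{core}. If a finite set $F$ contains exactly $t$ whole tiles, then
\begin{equation}\label{two}
a_k^{\,t}\ \leq\ P(F)\ \leq\ N(F)\ \leq\ a_k^{\,t}\,(\#\Al)^{\#F-tk^m}.
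\end{equation}
For the left inequality, start from any element and write arbitrary valuations into the $t$ cores, one after another, by Lemma \ref{paste}. Each step changes only its own tile. For the right inequality, a valuation of $F$ is determined by its restrictions to the $t$ cores and its symbols at the remaining nodes, of which there are at most $\#F-tk^m$.

If $x+[-s,s]^m\subset F$, then the tile of $x$ lies in $F$. So along a F{\o}lner sequence $t/\#F_i\to s^{-m}$. By (\ref{two}), all limit points of both sequences in the statement lie in $[h_k,h_k+\varepsilon_k]$. Taking $F_i=A_i$ shows that $H$ lies there too. Now let $k\to\infty$.
\end{proof}

The left inequality in (\ref{two}) describes a code. To store one of $a_k$ messages in a tile, write the corresponding valuation into its core; to decode, read the core. This stores $h_k\geq H-\varepsilon_k$ bits per node of the tiles used. It is a block code, so we make no claim about the statistical algorithms of \cite{duda} or about the assumption (*) made there.

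\section{Conclusions}

For simple, translation invariant models of finite range over a finite alphabet:
\begin{itemize}
\item The recursion (\ref{rec}) shows that every finite set stores at least $(\lg q)/\kappa$ bits/node.
\item Together with monotonicity along doubling cubes, this proves that the entropy exists and is positive.
\item Every F{\o}lner sequence gives the same entropy, and block codes come arbitrarily close to it.
\end{itemize}

\end{document}
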